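# Solving MVIPs Exactly in a Fixed Number of Operator Evaluations

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Fixed-time stable proximal dynamical systems solve a mixed variational inequality problem (MVIP) within a time that does not depend on the initial condition. This paper determines when the same is possible in discrete time, where every operator evaluation is counted. Strong monotonicity and Lipschitz continuity alone do not suffice. However, on any class of problems definable in an o-minimal structure, a fixed number of evaluations yields an exact solution if a fixed number of evaluations estimates the distance to the solution set within a constant factor. For unique solutions this condition is also necessary. For strongly monotone semi-algebraic classes with $n$ variables, $d$ unknown parameters and condition number $\kappa$, the number of evaluations is $O(nd\log\kappa)$ plus a polynomial in the size of the description, and $\Omega(d\log\kappa)$ evaluations can be necessary. For piecewise affine problems, an explicit randomized scheme is given.**

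*Index Terms*—**Mixed variational inequality problem; Fixed-time convergence; Discretization; Oracle complexity; O-minimal structures**

## I. Introduction

An equilibrium is fixed-time stable if it is stable and is reached within a time bounded over all initial conditions [1]. In [2], Garg, Baranwal, Gupta and Benosman obtain this property for strongly monotone, Lipschitz MVIPs by multiplying the proximal dynamical system by a residual-dependent gain. Related constructions cover gradient flows [3], exponentially stable dynamics [4] and certain non-monotone problems [5].

The computational question is whether the *number of steps* can also be made independent of the initial condition. In [2, Corollary 2], the forward-Euler discretization with time-step $\eta$ reaches an $\epsilon$-neighborhood of the solution in $O(1/\eta)$ steps. The admissible $\eta$, however, depends on the initial point. For fixed $\eta$, the iteration diverges from distant initial points even for $F(x)=x$ (see [6] for this phenomenon). Other discrete-time results use implicit or semi-implicit steps [7], or an oracle for the inverse of the gradient [8].

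With forward evaluations only, the standard bounds grow like $\log(R/\epsilon)$, where $R$ is the initial distance to the solution [9], [10]. Three kinds of results do better in special situations.

- Newton-type methods converge superlinearly on tame equations [11], but only locally, and in general without terminating.
- Linear programs can be solved exactly in a number of steps that depends only on the constraint matrix [12], [13], also in an oracle model [14].
- A map that depends analytically on its input and on $d$ parameters is identified by $2d+1$ evaluations [15]. This fails for non-smooth maps: no bounded number of evaluations identifies $2x+\max\{0,1-|x-\theta|\}$.

This paper shows that the solution can be found exactly even when the operator cannot be identified. To the best of the author's knowledge, no such result was available for general non-smooth nonlinear problems. There are three main contributions:

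(i) Among tame classes with unique solutions, those solvable in a fixed number of evaluations are characterized (Theorem 1). They include every tame class satisfying the assumptions of [2], and every tame class of uniformly Lipschitz, uniformly exponentially stable dynamics. One scheme, with no prior knowledge, serves all semi-algebraic problems of these kinds.

(ii) For strongly monotone semi-algebraic classes, the number of evaluations is polynomial (Theorem 2). Its leading term as $\kappa\to\infty$ is optimal up to a factor $O(n)$.

(iii) For piecewise affine problems, an explicit scheme is given that uses only forward-backward steps and linear solves (Theorem 3).

Theorems 1 and 2 count evaluations only, and the computation between evaluations is not claimed to be efficient. Arithmetic is exact, except in Proposition 1, which treats finite precision.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is the closed ball with center $x$ and radius $r$.

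## II. Problem Description

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous and convex. The MVIP asks for $x^*$ such that

$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathbb R^n.\tag{1}$$

For $\lambda>0$, set

$$y(x):=\operatorname{prox}_{\lambda g}(x-\lambda F(x)),\qquad X(x):=x-y(x).\tag{2}$$

The solutions of (1) are the zeros of $X$ [2, Lemma 3]. Any explicit discretization of the system in [2] accesses the problem through values of $X$, which motivates the following model.

**Definition 1.** *A **class** is a family of maps $X_\theta:\mathbb R^n\to\mathbb R^n$, $\theta\in\Theta$, whose zero sets $S_\theta$ are non-empty and closed. A **scheme** knows the class but not $\theta$. It evaluates $X_\theta$ at successive points, each determined by the earlier values, and then returns an output. The class is **fixed-time solvable with accuracy $\epsilon\ge0$** if there are an integer $N$ and a scheme that, for every $\theta$, returns a point within distance $\epsilon$ of $S_\theta$ after at most $N$ evaluations. When $\epsilon=0$, it is **exactly** fixed-time solvable.*

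**Problem 1.** *Determine which classes are fixed-time solvable, and how many evaluations they require.*

**Remark 1.** *Starting from $x_0$ amounts to starting from the origin with the map $X_\theta(x_0+\cdot)$. Adding these translates to a class adds $n$ parameters and preserves the hypotheses of Corollary 1 and Theorems 2 and 3. The distance to the solution is then unbounded over the class, so a uniform $N$ expresses independence of the initial condition.*

The index $\theta$ is omitted when it refers to the problem being solved, and $\Delta(x):=\operatorname{dist}(x,S_\theta)$.

## III. Preliminaries

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^k$, called *definable*, with three properties. It contains the semi-algebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. The semi-algebraic sets form such a structure, and a larger one contains $\exp$ and all analytic functions restricted to compact boxes [16].

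**Definition 2.** *A class is **tame**, with $d$ parameters, if $\Theta\subseteq\mathbb R^d$ and $(\theta,x)\mapsto X_\theta(x)$ are definable in some o-minimal structure. It is **semi-algebraic of format $(s,D)$** if $\Theta$ and the graph of this map are Boolean combinations of sign conditions on at most $s$ polynomials of degree at most $D$.*

If $F$ and $g$ are definable jointly in $(\theta,x)$, then (2) gives a tame class. The elastic-net logistic regression problem of [2, Section VI], with its data as parameters, is an example.

**Lemma 1** ([17, Chapters 3, 4, 6, 7]). *In any o-minimal structure:*

*(i) In a definable family of sets, the members of a given dimension are indexed by a definable set, and the finite members have uniformly bounded cardinality.*

*(ii) A definable map on a set $E\ne\emptyset$ has only finitely many fibers of dimension $\dim E$.*

*(iii) A definable subset of a definable set $E\neq\emptyset$ that has dimension $\dim E$ has non-empty interior relative to $E$.*

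*(iv) A definable family of non-empty sets has a definable selection, and a definable function of one variable is $C^1$ outside a finite set.*

**Lemma 2** ([18, Theorem 14.16 and Chapter 11]). *There is an absolute constant $C$ with the following property. Let $E\subseteq\mathbb R^l$ be defined by a formula with at most two blocks of quantifiers, $\nu\ge2$ variables in all, and $s$ polynomials of degree at most $D$. Then $E$ has a quantifier-free description in which the number and the degrees of the polynomials are at most $(2sD)^{\nu^C}$. If $l\le2$, then $E$ is a union of at most that many cylindrical cells.*

The assumption of [2] is in force only where it is stated.

**Assumption 1.** *Every $F$ in the class is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $L>\mu$, and $\lambda\in(0,2\mu/L^2)$.*

Since the proximal operator is non-expansive, Assumption 1 makes $y$ a contraction with factor $c=\sqrt{1-2\lambda\mu+\lambda^2L^2}\in(0,1)$. Hence

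$$\langle X(x)-X(x'),x-x'\rangle\ge(1-c)\|x-x'\|^2,\qquad \|X(x)-X(x')\|\le(1+c)\|x-x'\|.\tag{3}$$

With $\phi(x):=\|X(x)\|/(1-c)$ and $\chi:=(1+c)/(1-c)$, it follows that

$$\Delta(x)\le\phi(x)\le\chi\Delta(x).\tag{4}$$

For $\lambda=\mu/L^2$ one has $\chi\le4\kappa^2$, where $\kappa:=L/\mu$.

## IV. Fixed-Time Solvable Classes

The schemes of this section and the next work in *phases*. They keep a record of at most $d$ observed pairs $(x,X(x))$. Let $\Theta'$ be the set of parameters consistent with the record. A pair $(x,v)$ is called *uninformative* if

$$\dim\{\theta\in\Theta':X_\theta(x)=v\}=\dim\Theta',$$

and *informative* otherwise. Each phase ends either with the required output or with an observed informative pair, which is added to the record. The true parameter always stays in $\Theta'$, so **there are at most $d+1$ phases**.

Dimension counting also underlies [15]. The difficulty in the non-smooth case is that evaluations can be uninformative on open sets, so an informative one must be forced.

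**Lemma 3.** *For every tame class there is an integer $M\ge1$ such that, for every record and every $x$, at most $M$ values $v$ make $(x,v)$ uninformative.*

*Proof:* There are finitely many such values, by Lemma 1(ii) applied to $\theta\mapsto X_\theta(x)$ on $\Theta'$. By Lemma 1(i), these finite sets form a definable family indexed by $x$ and the record, and so have bounded cardinality. ■

The key step is the next lemma. It says that a short list of predictions at each point cannot keep up with an approximate distance function. No regularity of the lists is assumed.

**Lemma 4.** *Let $S\subseteq\mathbb R^n$ be an unknown non-empty closed set, let $\Delta=\operatorname{dist}(\cdot,S)$, and let $\phi$ be an unknown function satisfying (4) with a known $\chi\ge1$. For each $x$, let $H(x)\subset(0,\infty)$ be a known set with at most $m$ elements. Then a point $x$ with $\phi(x)\notin H(x)$ can be found with at most $2+m\,(2+(29\chi^2)^n)$ evaluations of $\phi$.*

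*Proof:* The procedure stops as soon as it evaluates such a point. In its description, it may therefore be assumed that $\phi(x)\in H(x)$ at every point evaluated.

First, if $\Delta(w)\le r$ is known, then $(29\chi^2)^n$ evaluations give a point $z'$ with

$$\|z'-w\|\le2r,\qquad\Delta(z')\le r/(14\chi).\tag{5}$$

Indeed, $B(w,r)$ has an $r/(14\chi^2)$-net of at most that size. Some point of the net is within $r/(14\chi^2)$ of $S$, so by (4) the minimizer of $\phi$ over the net satisfies (5).

Call a pair $(z,\rho)$ with $\rho>0$ a *state of order $j$* if $\Delta(z)\le\rho$ and

$$\#\big(H(x)\cap(0,7\chi\rho]\big)\le j\quad\text{for all }x\in B(z,6\rho).$$

By (4), $\phi\le7\chi\rho$ on this ball. One evaluation gives the state $(0,\phi(0))$ of order $m$. At a state of order zero, evaluating $\phi(z)$ stops the procedure. It remains to pass from order $j\ge1$ to order $j-1$.

For $x\in B(z,6\rho)$, let $h(x)$ be the largest element of $H(x)\cap(0,7\chi\rho]$, or zero if there is none. The function $h$ is known. At every evaluated point of this ball,

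$$\Delta(x)\le\phi(x)\le h(x).\tag{6}$$

Now build a chain, as in the proof of Ekeland's principle [19]. Put $w_0=z$ and $\rho_i=2^{-i}\rho$. As long as $B(w_i,3\rho_i)$ contains a point with $h\le\rho_{i+1}$, let $w_{i+1}$ be such a point. Since $\|w_i-z\|\le6\rho-6\rho_i$, all these balls lie in $B(z,6\rho)$. The chain may be arbitrarily long, but it costs no evaluations. There are two cases.

(i) *The chain is infinite.* It converges to a point $w$ with $\|w-w_i\|\le6\rho_i$. Evaluate $\phi(w)$, which is positive because it belongs to $H(w)$. Choose $i\ge1$ with $7\chi\rho_i<\phi(w)$, and evaluate $\phi(w_i)$. If the procedure did not stop there, (6) would give $\Delta(w_i)\le\rho_i$, and hence $\phi(w)\le7\chi\rho_i$. So it stops.

(ii) *The chain ends at $w_i$.* Then $h>\rho_i/2$ on $B(w_i,3\rho_i)$. Moreover $\Delta(w_i)\le\rho_i$. This is known if $i=0$, and otherwise follows from (6) after evaluating $\phi(w_i)$. Apply (5) with $w=w_i$ and $r=\rho_i$, and put $\rho'=\rho_i/(14\chi)$. Then $\Delta(z')\le\rho'$ and $B(z',6\rho')\subseteq B(w_i,3\rho_i)$. For every $x\in B(z',6\rho')$, the element $h(x)$ of $H(x)$ lies in $(7\chi\rho',7\chi\rho]$. Hence $(z',\rho')$ is a state of order $j-1$.

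Each of the at most $m$ passages uses at most $2+(29\chi^2)^n$ evaluations. ■

**Definition 3.** *A class has an **estimator with tolerance $\epsilon\ge0$** if there are $k$ and $\chi\ge1$ such that, for each $x$, some scheme with at most $k$ evaluations returns, for every $\theta$, a number $\phi(x)$ with $\Delta(x)\le\phi(x)\le\chi\Delta(x)+\epsilon$.*

The first main result answers the first part of Problem 1 for tame classes. It requires neither monotonicity nor continuity.

**Theorem 1.** *(i) A tame class that has an estimator with tolerance $\epsilon$ is fixed-time solvable with accuracy $2\epsilon$. The number of evaluations depends only on the class, $k$ and $\chi$.*

*(ii) If every $S_\theta$ is a single point and the class is fixed-time solvable with accuracy $\epsilon$, then it has an estimator with tolerance $2\epsilon$.*

*In particular, a tame class with unique solutions is exactly fixed-time solvable if and only if it has an estimator with tolerance zero.*

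*Proof:* (i) Consider one phase. Let $H(x)$ be the set of values greater than $2\epsilon$ that the estimator at $x$ can return when all the pairs it observes are uninformative. By Lemma 3, $\#H(x)\le M^k$.

Define $\tilde\phi(x)=\phi(x)$ if $\phi(x)>2\epsilon$, and $\tilde\phi(x)=\Delta(x)$ otherwise. Then $\Delta\le\tilde\phi\le2\chi\Delta$. Run the procedure of Lemma 4 for $\tilde\phi$, calling the estimator at each requested point $x$. If $\phi(x)\le2\epsilon$, return $x$, which satisfies $\Delta(x)\le2\epsilon$. Otherwise $\tilde\phi(x)=\phi(x)$ is available, and the procedure continues.

If no point is returned, the procedure finds $x$ with $\phi(x)>2\epsilon$ and $\phi(x)\notin H(x)$. By the definition of $H(x)$, one of the pairs observed in that call is informative, and the phase ends. The total number of evaluations is thus at most

$$(d+1)\,k\,\big(2+M^k(2+(116\chi^2)^n)\big).$$

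(ii) Compute $\hat x$ with $\|\hat x-x^*\|\le\epsilon$, and return $\phi(x)=\|x-\hat x\|+\epsilon$. ■

**Corollary 1.** *A tame class is exactly fixed-time solvable in each of the following cases, where the constants are common to the class:*

*(i) $\Delta(x)/t\le\|X(x)\|\le t\Delta(x)$ for all $x$, for some $t\ge1$.*

*(ii) $X$ is given by (2) with any $\lambda>0$, $F$ is $L$-Lipschitz, and either $F$ is strongly monotone with modulus $\mu$, or $g$ is an indicator function and $F$ is strongly pseudomonotone with modulus $\mu$ (see [2, Definition 2]).*

*(iii) $X$ is $L$-Lipschitz, and the solutions of $\dot x=-X(x)$ satisfy $\Delta(x(t))\le A\exp(-at)\Delta(x(0))$, where $A\ge1$ and $a>0$.*

*Proof:* In case (i), $t\|X(x)\|$ is an estimator with tolerance zero. In the other cases $X$ is Lipschitz, so it suffices to prove the lower bound in (i).

In case (ii), write $y=y(x)$ and let $x^*$ be a solution. Either hypothesis gives $\langle F(y),y-x^*\rangle+g(y)-g(x^*)\ge\mu\|y-x^*\|^2$. Since $X(x)-\lambda F(x)\in\lambda\partial g(y)$,

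$$\langle X(x),y-x^*\rangle\ge\lambda\mu\|y-x^*\|^2-\lambda L\|X(x)\|\,\|y-x^*\|.$$

Therefore $\|x-x^*\|\le\big(1+\frac{1+\lambda L}{\lambda\mu}\big)\|X(x)\|$.

In case (iii), let $T=\ln(2A)/a$, so that $\Delta(x(T))\le\Delta(x(0))/2$. By Grönwall's inequality,

$$\Delta(x(0))\le2\|x(T)-x(0)\|\le2T\exp(LT)\|X(x(0))\|.\qquad■$$

**Remark 2.** *Under Assumption 1 no net is needed, because $q=\lceil\ln(14\chi)/\ln(1/c)\rceil$ steps of the iteration $x\mapsto y(x)$ achieve (5). The scheme is then the nominal forward-backward iteration with boundedly many restarts, and $N\le(d+1)(M+1)(q+2)$.*

For semi-algebraic problems, the class need not be known.

**Corollary 2.** *For each $n$ there is a single scheme with the following property. If the graph of $X$ is described by at most $t$ polynomials of degree at most $t$, and $X$ has a zero and satisfies Corollary 1(i), then the scheme returns a zero of $X$ after a number of evaluations that depends only on $n$ and $t$. In particular, it solves every strongly monotone, Lipschitz MVIP with semi-algebraic $F$ and $g$ exactly, in a number of evaluations bounded independently of the initial condition.*

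*Proof:* For each integer $t$, the maps in question form a tame class. Its parameters are the coefficients of the polynomials and the index of the Boolean combination, and the requirements on them are first-order conditions. Corollary 1 gives a scheme for this class with $N_t$ evaluations.

Run these schemes for $t=1,2,\dots$, abandoning a run if the observed values contradict its class, and test each output with one more evaluation. A zero is found within $\sum_{i\le t}(N_i+1)$ evaluations. Each of the classes is invariant under translations, which gives the last assertion. ■

Infinitely precise evaluations are not needed. The next result, proved in Appendix A, shows that a number of digits proportional to that of the answer is enough.

**Proposition 1.** *Let a semi-algebraic class be exactly solvable with $N$ evaluations, with $\Theta$ closed and $(\theta,x)\mapsto X_\theta(x)$ continuous. There is a constant $p$ such that, for every $t\ge2$, some scheme with $N$ evaluations, each subject to an arbitrary error of norm at most $t^{-p}$, returns $x$ with $\|X_\theta(x)\|\le1/t$ whenever $\|\theta\|\le t$.*

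## V. Polynomial Bound for Strongly Monotone MVIPs

The constant $M$ can be exponential in the size of the description of a class. Strong monotonicity removes this dependence. In this section Assumption 1 holds, and $X$ is replaced by $X/(1-c)$, which does not change the format. By (3), $X$ is then strongly monotone with modulus one and $\chi$-Lipschitz.

The following proposition, proved in Appendix B, shows that uninformative pairs with small residual occur only near finitely many known points.

**Proposition 2.** *For a semi-algebraic class of format $(s,D)$ there is $K\ge1$, with $\ln K\le(n+d+1)^{O(1)}\ln(2sD)$, such that the following holds. For every record there is a non-empty set $Z\subset\mathbb R^n$ of at most $K$ points such that every uninformative pair $(x,v)$ satisfies*

$$\operatorname{dist}(x,Z)\le K\|v\|.\tag{7}$$

The set $Z$ is large, but it can be searched by cutting planes. Part (ii) below is the classical center-of-gravity method [9].

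**Lemma 5.** *(i) Given a finite set $Z\ne\emptyset$, at most $(n+1)\ln(\#Z)+1$ evaluations give a point $x$ with $\|X(x)\|\le\chi^2\operatorname{dist}(x^*,Z)$.*

*(ii) Given $x$, $R=\|X(x)\|>0$ and $\sigma\in(0,1)$, at most $\lceil3n\ln(2\chi^2/\sigma)\rceil$ evaluations give a point $x'$ with $\|X(x')\|\le\sigma R$.*

*Proof:* Say that an evaluation $v=X(u)$ *removes* a point $z$ if $\langle v,u-z\rangle\le0$. In that case

$$\chi^{-2}\|v\|^2\le\|u-x^*\|^2\le\langle v,u-x^*\rangle\le\langle v,z-x^*\rangle,$$

and so

$$\|v\|\le\chi^2\|z-x^*\|.\tag{8}$$

In both parts, the evaluated point with the smallest residual is returned.

(i) Every finite set has a centerpoint: every closed half-space containing it contains at least a fraction $1/(n+1)$ of the set [20, Theorem 1.4.2]. Evaluate repeatedly at a centerpoint of the points of $Z$ not yet removed. Within the stated number of evaluations all of $Z$ is removed. Apply (8) to the point of $Z$ nearest to $x^*$.

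(ii) The ball $B(x,2R)$ contains $B(x^*,\sigma R/\chi^2)$. Evaluate repeatedly at the centroid of the part of $B(x,2R)$ not yet removed, stopping if a zero is found. By Grünbaum's theorem [21], each evaluation multiplies the volume by at most $1-\exp(-1)<\exp(-1/3)$. After the stated number of evaluations, the remaining volume is less than that of the smaller ball. Some point of that ball has therefore been removed, and (8) applies. ■

**Theorem 2.** *There is an absolute constant $C$ such that every semi-algebraic class of format $(s,D)$ with $d$ parameters that satisfies Assumption 1 is exactly solvable with*

$$N\le12\,n(d+1)\ln\chi+(n+d+1)^C\ln(2sD)$$

*evaluations. For $\lambda=\mu/L^2$, the first term is at most $24\,n(d+1)\ln(2\kappa)$.*

*Proof:* In each phase, take $Z$ from Proposition 2, and let $\delta=\operatorname{dist}(x^*,Z)$, which the scheme does not know. Lemma 5(i) gives $x$ with $\|X(x)\|\le\chi^2\delta$. If $X(x)=0$, return $x$.

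Otherwise $\delta>0$. Lemma 5(ii) with $\sigma=1/(\chi^2(K+2))$ gives an observed pair $(x',v')$ with $\|v'\|\le\delta/(K+2)$. If this pair were uninformative, then (7) and strong monotonicity would give

$$\delta\le\|x^*-x'\|+\operatorname{dist}(x',Z)\le(K+1)\|v'\|<\delta.$$

Hence it is informative, and the phase ends. The phase uses at most

$$(n+1)\ln K+3n\ln\big(2\chi^4(K+2)\big)+2$$

evaluations, and there are at most $d+1$ phases. ■

**Remark 3.** *The format enters only through its logarithm. Suppose that $F$ and the proximal operator are computed from $(\theta,x)$ by $t$ additions, subtractions, multiplications and maxima, and that $\Theta$ consists of all parameters satisfying Assumption 1. Enumerating the outcomes of the maxima, as in [22], and applying Lemma 2 to $\Theta$, gives $\ln(2sD)\le(n+d+t)^{O(1)}$. Thus $N$ is polynomial in $n$, $d$, $t$ and $\ln\kappa$ for $\lambda=\mu/L^2$. This covers $\ell_1$-regularized problems in which $F$ is a ReLU network of any depth with unknown real weights.*

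## VI. Explicit Scheme for Piecewise Affine MVIPs

Let Assumption 1 hold, with $X$ as in (2) and $\phi,\chi$ as in (4). Suppose that $X$ is affine on each of finitely many polyhedra covering $\mathbb R^n$, and has at most $b\ge1$ breakpoints on every line. The number of polyhedra may be exponential even when $b$ is small. For elastic-net regression with the Huber loss and $m$ samples, one can take $b=(2m+1)(2n+1)$.

The following scheme needs only $n$, $b$ and $c$. Put $q=\lceil\ln(8n\chi^2)/\ln(1/c)\rceil$ and $u=x_0$. While $X(u)\ne0$, repeat this round:

1. Set $r=\phi(u)/(2\chi^2\sqrt n)$. Obtain $z$ from $u$ by $q$ steps of the iteration $x\mapsto y(x)$.
2. Draw $x$ uniformly from $z+[-r,r]^n$. With $h=r/(4nb)$ and the coordinate vectors $e_i$, form the matrix $J$ with columns $(X(x+he_i)-X(x))/h$.
3. If $J$ is invertible, set $x^+=x-J^{-1}X(x)$, and replace $u$ by $x^+$ if $\phi(x^+)<\phi(u)$.

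**Theorem 3.** *For every $x_0\in\mathbb R^n$, this scheme terminates at the solution of (1) after at most $8b+4$ rounds in expectation. Each round uses at most $n+q+2$ evaluations and one linear solve.*

*Proof:* Let $w$ be uniform on $[-1,1]^n$. Let $\Phi(r)$ be the expected number of breakpoints of $t\mapsto X(x^*+tw)$ in $(0,r)$. Then $\Phi$ is non-decreasing, $0\le\Phi\le b$, and $r$ never increases from one round to the next.

Fix a round and condition on the past. Let $\tau(w)$ be the largest of these breakpoints, or zero if there is none, and let $\bar r$ be a median of $\tau(w)$. Write the sampled point as $x=x^*+r\hat w$. Call the round *successful* if $\tau(\hat w)\le\bar r$, the map $X$ is affine near $x$, and $J$ is its Jacobian there.

By (4), $\|z-x^*\|\le c^q\phi(u)\le r/(4\sqrt n)$. The total variation distance between the laws of $\hat w$ and $w$ is therefore at most $\sum_i|z_i-x_i^*|/(2r)\le1/8$. Each segment $[x,x+he_i]$ contains a breakpoint of its line with probability at most $bh/(2r)=1/(8n)$. Also, $X$ is almost surely affine near $x$. So the round is successful with probability at least $\frac12-\frac18-\frac18=\frac14$.

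In a successful round, write $\tau=\tau(\hat w)$. The map $X$ is affine on the segment from $x^*+\tau\hat w$ to $x$, so $X(x)=X(x^*+\tau\hat w)+(r-\tau)J\hat w$. By (3), $J$ is invertible and $\|J^{-1}\|\le1/(1-c)$. Hence

$$\|x^+-x^*\|=\big\|\tau\hat w-J^{-1}X(x^*+\tau\hat w)\big\|\le(1+\chi)\sqrt n\,\tau.$$

It follows that $\phi(x^+)\le2\chi^2\sqrt n\,\bar r$, so the next value of $r$ is at most $\bar r$.

If $\bar r=0$, the scheme terminates. Otherwise, with probability at least $1/2$ the direction $w$ has a breakpoint in $[\bar r,r)$, so $\Phi(\bar r)\le\Phi(r)-1/2$. This can occur at most $2b$ times. Thus $2b+1$ successful rounds suffice, and they take at most $4(2b+1)$ rounds in expectation. ■

## VII. Examples and Lower Bounds

The examples below have $n=1$ and $g=0$, so evaluating $X$ amounts to evaluating $F$. The first is a nested form of the classical bisection adversary [9].

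**Proposition 3.** *Let $\kappa\ge12$, $j=\lfloor\log_2(\kappa/6)\rfloor$, $R>0$, and let $m\ge0$ be an integer. For every scheme with at most $mj$ evaluations, there is a continuous piecewise affine $F$, with slopes in $[1,\kappa]$, at most $4m+6$ breakpoints and a zero $x^*\in[-R,R]$, on which the output is at distance at least $\frac R6(3\kappa/2)^{-m}$ from $x^*$.*

*Proof:* The function is built in rounds. At the start of a round, $F$ is fixed outside the interior of an interval $[a_-,a_+]$ of length $\ell$, and $F(a_\pm)=\pm\ell$. Initially the interval is $[-R,R]$, and $F$ has slope one outside it.

Let $[p_-,p_+]$ be the middle third of the interval. Set $F(x)=x-a_+$ on $[a_-,p_-]$ and $F(x)=x-a_-$ on $[p_+,a_+]$. At each of the next $j$ evaluations, replace $[p_-,p_+]$ by a half whose interior avoids the requested point, and extend these two formulas. This determines the answer.

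The next interval is the middle third of the final $[p_-,p_+]$, and has length $\ell'=\ell/(9\cdot2^j)$. Assign the values $\pm\ell'$ to its endpoints and interpolate affinely on the two outer thirds. Since $|F(p_\pm)|\in[\ell/3,2\ell/3]$, the new slopes lie in $[3\cdot2^j-1,\,6\cdot2^j-1]\subset[1,\kappa]$. Each round adds at most four breakpoints.

After $m$ rounds the scheme has stopped, and $\ell\ge2R(3\kappa/2)^{-m}$. Complete $F$ in two ways, by one further round that always keeps the left half or always keeps the right half, followed by affine interpolation with slope two. Both completions agree with all the answers, and their zeros are at least $\ell/6$ apart. ■

Proposition 3 has three consequences.

(i) *Tameness cannot be dropped.* With $\kappa=12$, accuracy $\epsilon$ requires at least $\ln(R/(6\epsilon))/\ln18$ evaluations. So no explicit deterministic discretization is fixed-time on the class of all problems satisfying Assumption 1.

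(ii) *The leading term of Theorem 2 is optimal up to a factor $O(n)$.* For fixed $m$, the functions constructed belong to a semi-algebraic class with $d=8m+12$ parameters, namely the breakpoints and the values there. Its exact solution requires more than $mj=\Omega(d\log\kappa)$ evaluations.

(iii) *A bound on $\kappa$ is needed.* Taking $m=1$ and letting $\kappa$ vary gives a tame class of strongly monotone problems that is not exactly fixed-time solvable.

Finally, the linear error bound in Corollary 1(i) cannot be weakened to a Hölder bound. For $0<\tau\le1$ and $|a|\le\sqrt\tau$, let

$$F(x)=\max\{-\tau,\min\{x-a,\tau\}\}+\operatorname{sgn}(x)\max\{|x|-\sqrt\tau,0\}.$$

These maps are monotone and $2$-Lipschitz, and $|F(x)|\ge\psi(|x-a|)$ with $\psi(u)=\min\{u/2,u^2/16\}$. The system of [2], with $\lambda=1$, unit gains, $0<\alpha_1<1/2$ and $\alpha_2>1$, therefore settles on all of them within the time

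$$\int_0^\infty\frac{du}{\psi(u)^{\alpha_1}+\psi(u)^{\alpha_2}}<\infty.$$

However, an evaluation with $|x-a|\ge\tau$ reveals only the sign of $x-a$. From an interval of possible values of $a$ of length at least $6\tau$, an adversary can thus keep an outer third at each evaluation. The number of evaluations needed to find $a$ is unbounded as $\tau\to0$. Hence, even on a tame class, uniform fixed-time stability in continuous time does not imply exact fixed-time solvability.

## VIII. Conclusions

On a tame class with unique solutions, a fixed number of evaluations finds the exact solution if and only if a fixed number of evaluations estimates the distance to it within a constant factor. This gives a discrete-time counterpart of the fixed-time results in [2] and [4]. The number of evaluations is polynomial for strongly monotone semi-algebraic MVIPs, and an explicit scheme is available in the piecewise affine case. It remains open whether the factor $n$ in the leading term of Theorem 2 is necessary, and which further classes admit computationally efficient schemes.

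## Appendix A
## Proof of Proposition 1

*Proof:* Let $\Theta_t=\Theta\cap B(0,t)$. For compact $E\subseteq\Theta_t$ and $\delta\ge0$, put $E^\delta(x,v)=\{\theta\in E:\|X_\theta(x)-v\|\le\delta\}$. With $\sup\emptyset=0$, define

$$V_0^\delta(E)=\inf_x\sup_{\theta\in E}\|X_\theta(x)\|,\qquad V_k^\delta(E)=\inf_x\sup_vV_{k-1}^\delta\big(E^\delta(x,v)\big).$$

Thus $V_k^\delta(E)$ is the infimum of the residuals that can be guaranteed on $E$ with $k$ evaluations of error at most $\delta$. It is finite, and $V_N^0(\Theta_t)=0$ by hypothesis.

Let $\delta_j\to0$, and let $E_j\subseteq\Theta_t$ be compact sets whose outer limit is contained in $E$. It is claimed that $\limsup_jV_k^{\delta_j}(E_j)\le V_k^0(E)$. For $k=0$, this follows from continuity and the compactness of $\Theta_t$.

For $k\ge1$, fix $x$ and let $\ell=\limsup_j\sup_vV_{k-1}^{\delta_j}(E_j^{\delta_j}(x,v))$. If $\ell>0$, choose a subsequence and values $v_j$ along which $\ell$ is approached. The sets $E_j^{\delta_j}(x,v_j)$ are eventually non-empty, so the $v_j$ are bounded and may be assumed to converge to some $v$. The outer limit of these sets is contained in $E^0(x,v)$. By induction, $\ell\le V_{k-1}^0(E^0(x,v))$. Taking the supremum over $v$ and then the infimum over $x$ proves the claim.

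Consequently $V_N^\delta(\Theta_t)\to0$ as $\delta\to0$, for each $t$. This quantity is semi-algebraic in $(t,\delta)$ and non-decreasing in both variables. Hence

$$\delta(t)=\sup\{\delta\in[0,1]:V_N^\delta(\Theta_t)<1/t\}$$

is positive, non-increasing and semi-algebraic. Semi-algebraic functions grow at most polynomially, so there is $p$ with $\delta(t)>t^{-p}$ for all $t\ge2$. ■

## Appendix B
## Proof of Proposition 2

*Proof:* Let $\Gamma$ be the set of pairs $(x,v)$ for which there are $\bar\theta\in\Theta'$ and $\delta>0$ such that $X_\theta(x)=v$ for all $\theta\in\Theta'$ with $\|\theta-\bar\theta\|<\delta$. By Lemma 1(iii), $\Gamma$ contains every uninformative pair.

The record has at most $d$ pairs, and the definition of $\Gamma$ has two blocks of quantifiers. By Lemma 2, $\Gamma$ is described by the signs of a family $\mathcal P$ of polynomials whose number and degrees are at most $(2sD)^{(n+d+1)^{O(1)}}$. Below, $K_0$ denotes a bound of the same form, obtained from a second application of Lemma 2.

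*Step 1: Every semi-algebraic curve $t\mapsto(x(t),v(t))\in\Gamma$ satisfies $\|\dot x\|\le\|\dot v\|$ outside a finite set.*

By Lemma 1(iv), the witnesses $\bar\theta(t)$ and $\delta(t)$ can be chosen semi-algebraically, and all four functions are $C^1$ near every $t_0$ outside a finite set. For $t$ near such a $t_0$, one has $\|\bar\theta(t_0)-\bar\theta(t)\|<\delta(t)$, and so $v(t)=X_{\bar\theta(t_0)}(x(t))$. Strong monotonicity of this single map gives $\|x(t)-x(t_0)\|\le\|v(t)-v(t_0)\|$.

*Step 2: For each coordinate $i$ and each $r\ge0$, the set $I_i(r)=\{x_i:(x,v)\in\Gamma,\ \|v\|\le r\}$ has Lebesgue measure at most $2nK_0r$.*

For $\eta>0$, let $\Gamma_\eta$ consist of the points of $\Gamma$ with $\|v\|\le r$ and $\|x\|\le1/\eta$ at which every $P\in\mathcal P$ satisfies $P=0$ or $|P|\ge\eta$. This set is compact, because a convergent sequence in it eventually has the same signs as its limit. Its projection $I_\eta$ onto the coordinate $x_i$ increases to $I_i(r)$ as $\eta\downarrow0$.

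For $t\in I_\eta$, let $(x(t),v(t))$ be the lexicographically smallest point of $\Gamma_\eta$ with $x_i=t$. By Step 1, $1\le\sum_j|\dot v_j(t)|$ almost everywhere on $I_\eta$.

For each $j$ and $w\in\mathbb R$, the level set $\{t\in I_\eta:v_j(t)=w\}$ is defined with two blocks of quantifiers. By Lemma 2 it consists of at most $K_0$ points and intervals, and by Lemma 1(ii) it is finite for all but finitely many $w$. Since $|v_j|\le r$, the change-of-variables formula gives $\int_{I_\eta}|\dot v_j|\,dt\le2rK_0$. Summing over $j$ and letting $\eta\downarrow0$ proves the assertion.

*Step 3: Construction of $Z$.*

By Lemma 2, the planar set $\{(r,t):r\ge0,\ t\in I_i(r)\}$ is a union of at most $K_0$ cells, cylindrical over the $r$-axis. For such a cell $E$, and for $r$ in its projection, let

$$E_r=\{t:(r',t)\in E\text{ for some }r'\le r\}.$$

This set is the projection of a connected set, so it is an interval. It is contained in $I_i(r)$, so its length is at most $2nK_0r$ by Step 2. The closures of the sets $E_r$ are nested, non-empty and compact, and therefore have a common point $z_E$.

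Let $Z_i$ be the set of these points, one for each cell. Every $t\in I_i(r)$ is then within $2nK_0r$ of $Z_i$. Take $Z=Z_1\times\dots\times Z_n$, or $Z=\{0\}$ if $\Gamma$ is empty. Then $\#Z\le K_0^n$, and $\operatorname{dist}(x,Z)\le2n^{3/2}K_0\|v\|$ for all $(x,v)\in\Gamma$. The proposition follows with $K=\max\{K_0^n,\,2n^{3/2}K_0\}$. ■
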